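# The Price of Monotonicity in Connected Cake-cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval cake is to be divided among $n$ agents with additive valuations. Each agent receives one interval, and leftovers may be discarded. Segal-Halevi and Sziklai (2018) showed that the *relative-equitable* rule, which maximizes the smallest relative value, is proportional, weakly Pareto-optimal and population-monotonic (PM), but not resource-monotonic (RM). Their only rule that is proportional, RM and PM can waste a factor of $n$ for every agent. We study how far this factor can be reduced.

We prove that every RM rule, on some cake, gives some agent less than $11/\sqrt n$ times her relative-equitable utility. This is tight up to the constant: when the cake grows at its right end, a proportional, RM and PM rule guarantees everyone a $1/\lceil\sqrt n\rceil$ fraction of that utility. Efficiency is much cheaper. A second proportional, RM and PM rule approximates weak Pareto-optimality and the maximum Nash welfare within a factor $2^{O(\sqrt{\log n})}$. We do not know whether this last bound is tight.

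## 1. Introduction

When a shared resource grows, or when one of its users leaves, the remaining users expect not to lose. The first expectation is called *resource-monotonicity* (RM) and the second *population-monotonicity* (PM). A rule that violates them gives some participants a reason to oppose a change from which all could benefit. For example, a department may vote against extending the opening hours of a shared laboratory, because the new timetable would give it a worse slot.

If a cake may be cut into arbitrary pieces, monotonicity is compatible with efficiency: the Nash-optimal rule is RM, PM, proportional and Pareto-optimal (Segal-Halevi and Sziklai, 2019). Time slots, however, usually have to be connected. For connected pieces, Segal-Halevi and Sziklai (2018) proved that a proportional Pareto-optimal rule can be neither RM nor PM. They then gave three rules for $n$ agents, each having three of the four properties proportionality (PROP), weak Pareto-optimality (WPO), RM and PM. They asked whether one rule can have all four.

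Each of their rules misses its fourth property by a wide margin. The *absolute-equitable* rule can give an agent an arbitrarily small share. The *relative-equitable* rule can reduce an agent's utility by a factor of nearly $n-1$ when the cake grows. The *exactly-proportional* rule gives everyone $1/n$ even if the agents want disjoint intervals. This paper asks how large such losses have to be.

### 1.1. Results

We work in the model of Segal-Halevi and Sziklai (2018): valuations are additive, pieces are intervals, disposal is free, and the cake grows at its right end.

The relative-equitable rule makes the worst-off agent as well off as possible. Our first result determines, up to a constant factor, how much of this guarantee is compatible with RM.

- No RM rule approximates the egalitarian optimum within a factor $\sqrt n/11$ (Theorem 4.1). No other axiom is needed, and the rule may be set-valued.
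- The *discounted-equitable* rule is PROP, RM and PM, and approximates that optimum within $\lceil\sqrt n\rceil$ (Theorem 5.1).

So the egalitarian price of RM is $\Theta(\sqrt n)$, and adding PROP and PM costs at most a constant factor more. The polynomial price is caused by connectivity: with disconnected pieces it is $O(\log n)$ (Remark 4.2).

Our second result shows that the $\sqrt n$ barrier does not apply to efficiency.

- The *sustainable-claims* rule is PROP, RM and PM. It approximates WPO and the maximum Nash welfare within $2^{O(\sqrt{\log n})}=n^{o(1)}$ (Theorem 5.2). Here the cake may grow at either end.

This bound is asymptotic, and it improves on the factor $n$ only for very large $n$.

Neither positive result extends to a cake that may grow in the middle. In that model, every PROP and RM rule is exactly-proportional (Theorem 4.2).

Section 2 discusses earlier work and Section 3 gives the definitions. The lower bounds are in Section 4 and the two rules are in Section 5. Section 6 compares the rules and lists open questions.

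## 2. Related Work

Proportional division with connected pieces goes back to Steinhaus (1948), and its moving-knife version to Dubins and Spanier (1961). The closest work to ours is that of Segal-Halevi and Sziklai (2018), described above. They show by a two-agent example that the relative-equitable rule is not RM. To our knowledge, their exactly-proportional rule gives the best previous bound, namely $n$, on the egalitarian or efficiency loss of a PROP, RM and PM rule with connected pieces.

Segal-Halevi (2018) studies the re-division of a cake that already has owners. He observes that agents who want only small slices can break another agent's interval into parts of little value. We use this device in both of our lower bounds. For indivisible goods, Kawase et al. (2026) prove that envy-freeness up to a fixed number of goods, together with Pareto-optimality, rules out each monotonicity axiom.

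### 2.1. Prices of fairness

The welfare lost to a fairness axiom was quantified by Caragiannis et al. (2012) and, for connected pieces, by Aumann and Dombb (2010). Those axioms constrain one problem at a time, whereas monotonicity links different problems. Arzi et al. (2011) compare nested cakes, and show that discarding cake can raise the egalitarian welfare of the best *envy-free* division by a factor $\Theta(n)$. Our lower bound does not assume envy-freeness.

Arunachaleswaran et al. (2019) show that connected envy-free divisions have at least half of the maximum Nash welfare. The counting in Lemma 5.3(c) is in the same spirit. Choosing the largest self-supporting vector in order to obtain monotonicity is a familiar idea from cost sharing (Moulin and Shenker, 2001). We use it through the fixed-point argument of Tarski (1955).

## 3. Model

### 3.1. Cake-cutting

A *problem* $\Gamma$ consists of a set $N$ of $n$ agents, a cake $C=[0,c]$, and a value measure $v_i$ for each agent. The measures are finite, non-negative and absolutely continuous, and $v_i(C)>0$. They are not normalized. The *relative value* of an interval $I$ is $v_i(I)/v_i(C)$.

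A *division* $X$ gives each agent an interval $X_i\subseteq C$, and these intervals have disjoint interiors. The *utility* of agent $i$ is $v_i(X_i)$. A *rule* assigns a non-empty set of divisions to each problem. A division is *proportional* if each agent's relative value is at least $1/n$. Any interval can be divided proportionally among any set of agents (Steinhaus, 1948).

The *egalitarian value* of $\Gamma$ is
$$e(\Gamma)=\max_X\ \min_{i\in N}\ \frac{v_i(X_i)}{v_i(C)} .$$
The maximum exists by compactness. It is the relative value that the relative-equitable rule gives to every agent (Segal-Halevi and Sziklai, 2018).

For $\beta\ge1$, a division $X$ is called:

- *$\beta$-egalitarian* ($\beta$-EG) if each agent's relative value is at least $e(\Gamma)/\beta$.
- *$\beta$-WPO* if no division $Y$ has $v_i(Y_i)>\beta\, v_i(X_i)$ for all $i$. The case $\beta=1$ is WPO.

Every $\beta$-EG division is $\beta$-WPO. A rule has one of these properties if all its divisions do. The *Nash welfare* of a division is the geometric mean of the utilities.

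### 3.2. Monotonicity

**Definition 3.1.** An *enlargement* replaces $[0,c]$ by $[0,c']$, where $c'>c$, and keeps the values on $[0,c]$. A rule is *upwards-RM* if each division that it selects before an enlargement is weakly dominated, in utilities, by some division that it selects afterwards. It is *downwards-RM* if each division selected afterwards weakly dominates some division selected before. It is *RM* if both conditions hold. *PM* is defined in the same way, with the removal of agents in place of the enlargement.

A vector $u$ is *feasible* if some division gives each agent $i$ at least $u_i$. By trimming, some division then gives exactly $u_i$. We define each of our rules by a feasible *target vector* $u(\Gamma)$, and the rule returns the divisions with exactly these utilities. Such a rule is RM and PM if no target decreases when the cake grows or when other agents leave.

## 4. Negative Results

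**Theorem 4.1.** *If a rule for $n$ agents is $\beta$-EG and either upwards-RM or downwards-RM, then $\beta>\sqrt n/11$.*

The proof lets a cake grow in logarithmically many stages. At each stage, the egalitarian guarantee forces the rule to give a new group of agents a utility above 1. By RM, all these utilities must be provided together in the final cake, and we show that this is impossible.

**The agents.** Fix an even integer $H\ge4$ and put $b=2^{H-2}$. For $2\le h\le H$, put
$$\ell_h=2^{h-2},\qquad m_h=b\,2^h-\ell_h-1 .$$
Note that $m_h\ge b$. There are three kinds of agents.

- For each even $h$ with $2\le h\le H$, there is one *long agent* $T_h$, of stage $h$.
- For each odd $h$ with $3\le h<H$, there are *point agents* $P_h(x,y)$, of stage $h$, where $1\le x\le \ell_{h+1}-1$ and $1\le y\le b-1$.
- The remaining agents are *walls*, one for each wall slice described below.

**The cake.** The cake is a row of homogeneous slices, each valued only by its *owner*. The slices are grouped from left to right into zones $Z_0,Z_1,\dots,Z_H$. Zone $Z_0$ contains one *home slice* of value 1 for every agent. Every other zone begins with a *wall slice*. Every wall slice has value $b2^H-1$.

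For odd $h$, the rest of $Z_h$ consists of $\ell_{h+1}$ slices of value 1 owned by $T_{h+1}$, and the gaps between them. Gap number $x$ holds one slice of value $m_h$ for each of $P_h(x,1),\dots,P_h(x,b-1)$. Zone $Z_1$ has no gaps, since $\ell_2=1$.

| owner | wall | $T_{h+1}$ | $P_h(1,\cdot)$ | $T_{h+1}$ | $P_h(2,\cdot)$ | $\cdots$ | $T_{h+1}$ |
|---|---|---|---|---|---|---|---|
| value | $b2^H-1$ | 1 | $m_h$ each | 1 | $m_h$ each | $\cdots$ | 1 |

For even $h\ge 2$, the rest of $Z_h$ consists of $m_h$ slices of value 1 owned by $T_h$, and the gaps between them. If $h<H$ and $y\le b-1$, then gap number $y$ holds one slice of value $\ell_{h+1}$ for each agent of the form $P_{h+1}(x,y)$. Every other gap is a wall slice. In particular, all gaps of $Z_H$ are wall slices.

| owner | wall | $T_h$ | $P_{h+1}(\cdot,1)$ | $T_h$ | $\cdots$ | $P_{h+1}(\cdot,b-1)$ | $T_h$ | wall | $\cdots$ | $T_h$ |
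|---|---|---|---|---|---|---|---|---|---|---|
| value | $b2^H-1$ | 1 | $\ell_{h+1}$ each | 1 | $\cdots$ | $\ell_{h+1}$ each | 1 | $b2^H-1$ | $\cdots$ | 1 |

Thus an agent of stage $h$ has a home slice, an *early portion* of value $\ell_h$ in $Z_{h-1}$, and a *late portion* of value $m_h$ in $Z_h$. Her total value is $b2^h$. The total value of a wall is $b2^H$.

To count the agents, fix an even $h$. The agent $T_h$ and the walls of $Z_{h-1}\cup Z_h$ number at most $m_h+2\le b2^h$. There are fewer than $b2^{h-2}$ point agents of stage $h-1$. Summing over even $h$, the number of agents is less than
$$\tfrac54\, b\cdot\tfrac43\, 2^H=\tfrac{20}{3}b^2<7b^2 .$$
Any larger number of agents can be reached by adding wall slices at the start of $Z_1$.

Let $\Gamma_h$ be the problem with all the agents and the cake $Z_0\cup\dots\cup Z_h$.

**Lemma 4.1.** *For $2\le h\le H$, we have $e(\Gamma_h)\ge2^{-h}$.*

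*Proof.* Suppose first that $h<H$. Divide the cake as follows.

- A long agent of stage $g\le h$ takes the interval spanned by the first $b$ slices of her late portion. A point agent of stage $g\le h$ takes her late slice. Each of them gets a relative value of at least $b/(b2^g)\ge2^{-h}$.
- A wall whose wall slice is in the cake takes it, and gets a relative value above $1/2$.
- Every other agent takes her home slice. For an agent of stage $h+1$, its relative value is $1/(1+2^{h-1})\ge 2^{-h}$. For the others it is 1.

The only foreign slices inside a long agent's piece are early slices of point agents, and their owners do not use them. So this is a division.

For $h=H$, each wall takes her wall slice, and every other agent takes the interval spanned by her early portion. Now the only foreign slices inside a long agent's piece are late slices of point agents, and again their owners do not use them. An agent of stage $g$ gets the relative value $\ell_g/(b2^g)=1/(4b)=2^{-H}$. ∎

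**Lemma 4.2.** *No division in $\Gamma_H$ gives every agent a utility above 1.*

*Proof.* Suppose that some division does. Every wall holds a positive length of her wall slice, so no other agent's piece contains that slice. Hence every long agent and every point agent draws all her utility from a single zone. This zone is not $Z_0$. Call her *early* or *late* according to the portion that she uses.

A long agent needs parts of two consecutive slices of her own, so her piece contains a whole gap. All gaps of $Z_H$ are wall slices, so $T_H$ is early.

Suppose that $T_{h+1}$ is early, where $h\ge3$ is odd. Her piece contains some gap $x$ of $Z_h$. So the agents $P_h(x,1),\dots,P_h(x,b-1)$ are all early, and they hold a positive length of each of the first $b-1$ gaps of $Z_{h-1}$. The other gaps of $Z_{h-1}$ are wall slices. Hence $T_{h-1}$ cannot be late, and she is early too.

By induction, $T_2$ is early. But her early portion is worth only $\ell_2=1$, a contradiction. ∎

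*Proof of Theorem 4.1.* For $n<112$ the claim follows from $\beta\ge1$. Otherwise, let $b$ be the largest power of 4 with $7b^2\le n$. Then $b\ge4$ and $b>\sqrt{n/112}>\sqrt n/11$. Build the cake above with $n$ agents, and suppose that $\beta<b$.

Either direction of RM yields selected divisions for $\Gamma_2,\dots,\Gamma_H$ along which no utility decreases. By Lemma 4.1, an agent of stage $h$ gets at least
$$2^{-h}\cdot b2^h/\beta=b/\beta>1$$
in $\Gamma_h$, and therefore also in $\Gamma_H$. The same calculation applies to the walls in $\Gamma_H$. This contradicts Lemma 4.2, so $\beta\ge b$. ∎

**Remark 4.1.** The theorem also holds if all value densities must be strictly positive. Add to each valuation a uniform measure of total mass $\varepsilon$. Lemma 4.1 loses a factor of at most $1+\varepsilon$, so each agent ends with at least $b/(\beta(1+\varepsilon))$. For small $\varepsilon$ this exceeds $1+\varepsilon$, and Lemma 4.2 is again contradicted.

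**Remark 4.2.** With disconnected pieces, the set of feasible vectors is compact and convex (Dubins and Spanier, 1961). Let $e(t)\in[1/n,1]$ be the egalitarian value of $[0,t]$ in that model, and let $M=\lceil\log_2n\rceil$, where $n\ge2$. For $1\le m\le M$, let $t_m$ be the supremum of the $t\le c$ with $e(t)\ge2^{-m}$, or 0 if there are none. Each vector $(2^{-m}v_i([0,t_m]))_i$ is feasible, and so is the average of these $M$ vectors. That average dominates the targets $\sup_{t\le c} e(t)\,v_i([0,t])/(2M)$. These targets define a rule that is RM and $2M$-EG.

The three $n$-agent rules of Segal-Halevi and Sziklai (2018) keep their properties when new slices may be inserted anywhere in the cake. Under this stronger form of RM, their exactly-proportional rule cannot be improved at all.

**Theorem 4.2.** *If a proportional rule is upwards-RM with respect to the insertion of slices at arbitrary points, then it always gives each agent a relative value of exactly $1/n$.*

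*Proof.* Fix an agent $i$, and mark $n-1$ points that cut $C$ into parts of equal value to her. Match these points with the other agents. At the point of agent $j$, insert a slice worth $n\,v_j(C)$ to $j$ and nothing to the others.

The proportional share of $j$ now exceeds $v_j(C)$, so she must hold part of her new slice. Hence the piece of $i$ contains none of the new slices, and it is worth at most $v_i(C)/n$. By upwards-RM, she had at most $v_i(C)/n$ before the insertion. ∎

## 5. Positive Results

### 5.1. Discounted-equitable rule: PROP+RM+PM+$\lceil\sqrt n\rceil$-EG

This rule looks at the best utility that the relative-equitable rule would give an agent in any prefix of the cake. It promises her a fixed fraction of that utility, and never less than her proportional share.

Put $k=\lceil\sqrt n\rceil$ and $V_i(t)=v_i([0,t])$. Let $e(t)$ be the egalitarian value of the cake $[0,t]$, with the convention that $e(t)=0$ if some $V_j(t)$ is 0.

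**Definition 5.1.** The *discounted-equitable rule* has the targets
$$u_i=\max\Big\{\frac{V_i(c)}{n},\ \ \sup_{t\le c}\frac{e(t)\,V_i(t)}{k}\Big\}.$$

**Lemma 5.1.** *These targets are feasible.*

*Proof.* A point $t$ with $e(t)<1/k$ contributes at most $V_i(c)/k^2\le V_i(c)/n$ to the supremum. If all points are of this kind, a proportional division suffices.

Otherwise, let $s$ be the supremum of the points $t\le c$ with $e(t)\ge1/k$. By compactness and continuity, $e(s)\ge1/k$. Since $e(t)\le1$, we have
$$u_i\le\max\{V_i(c)/n,\ V_i(s)/k\}.$$
Call agent $i$ an *insider* if $V_i(s)\ge k\,u_i$, and an *outsider* otherwise. By the last inequality, every outsider has
$$V_i(c)=n\,u_i\qquad\text{and}\qquad v_i([s,c])\ge(n-k)\,u_i. \tag{1}$$

*Case 1: there are at least $k$ insiders.* Give each insider her piece in an egalitarian-optimal division of $[0,s]$. It is worth at least $V_i(s)/k\ge u_i$. Divide $[s,c]$ proportionally among the outsiders. There are at most $n-k$ of them, so by (1) each gets at least $u_i$.

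*Case 2: there are fewer than $k$ insiders.* Move a knife from 0 to the right. As soon as the piece since the last cut is worth $u_i$ to some unserved agent $i$, cut it and give it to one such agent. After $m$ cuts, with the knife at $x$, every unserved agent has $V_i(x)\le m\,u_i$.

Stop when exactly $n-k$ outsiders are unserved. Initially there are more than $n-k$. While this remains so, the procedure can continue, since an unserved outsider values the remainder at least $(n-m)u_i\ge u_i$.

At the stop there are $k-m$ unserved insiders, and in particular $m\le k$. Put $z=\max\{x,s\}$. Each unserved insider values $[x,z]$ at least $(k-m)u_i$. Each unserved outsider has $V_i(z)\le k\,u_i$, so she values $[z,c]$ at least $(n-k)u_i$. Divide each of these two intervals proportionally within its group. ∎

**Theorem 5.1.** *The discounted-equitable rule is proportional, RM (for enlargements at the right end), PM and $\lceil\sqrt n\rceil$-EG.*

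*Proof.* The first term of the target gives PROP. The choice $t=c$ in the second term gives $k$-EG. An enlargement weakly increases the first term and extends the range of the supremum, which gives RM. When agents leave, $n$ and $k$ weakly decrease and each $e(t)$ weakly increases, which gives PM. ∎

### 5.2. Sustainable-claims rule: PROP+RM+PM+$n^{o(1)}$-WPO

The egalitarian value is a single number for the whole population. Our second rule measures competition separately on each interval.

Fix an integer $q\ge1$ and a vector $d$ of positive *claims*. Think of $(v_j(I)/d_j)^q$ as the bid of agent $j$ for an interval $I\subseteq C$. The *weight* of $I$ is the sum of these bids, and $I$ is *cheap* if its weight is at most 1. Define
$$F_i(d)=\sup\Big(\sum_{m} v_i(I_m)^q\Big)^{1/q},$$
where the supremum is over finite families of non-overlapping cheap intervals. Then $F_i(d)\le v_i(C)$. Also $F$ is non-decreasing, since raising a claim keeps cheap intervals cheap.

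**Definition 5.2.** A positive vector $d$ is *$q$-sustainable* if $d\le F(d)$.

**Lemma 5.2.** *There is a greatest $q$-sustainable vector $D^{(q)}$, and $F(D^{(q)})=D^{(q)}$. None of its coordinates decreases when the cake grows at either end or when other agents leave.*

*Proof.* We first show that the claims $d_i=n^{1-q}v_i(C)$ are sustainable. Cut $C$ into $n^q$ intervals $I_m$ of equal mass under the measure $\sum_jv_j/v_j(C)$. Each has $\sum_jv_j(I_m)/d_j=1$, so it is cheap. By convexity,
$$\sum_mv_i(I_m)^q\ge (n^q)^{1-q}\,v_i(C)^q=d_i^q .$$

Let $D$ be the coordinate-wise supremum of all sustainable vectors. Each sustainable $d$ satisfies $d\le F(d)\le F(D)$, so $D\le F(D)$. Then $F(D)\le F(F(D))$, so $F(D)$ is sustainable and $F(D)\le D$.

Finally, a cheap interval stays cheap when the cake grows or agents leave. So a sustainable vector, restricted to the remaining agents, stays sustainable. ∎

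**Lemma 5.3.** *Let $D=D^{(q)}$. The cake can be partitioned into $r\le n$ intervals $B_1,\dots,B_r$, called blocks, such that the numbers $a_{ik}=v_i(B_k)/D_i$ satisfy:*

*(a) $\sum_i a_{ik}^q\le1$ for every block $k$;*

*(b) $\sum_k a_{ik}^q\ge2^{1-q}$ for every agent $i$.*

*Moreover:*

*(c) every division $Y$ satisfies $\sum_iv_i(Y_i)/D_i\le2n$.*

*Proof.* Weights are taken with respect to $D$. Put $x_0=0$. While $x_{k-1}<c$, let $x_k$ be the largest point of $C$ for which $B_k=[x_{k-1},x_k]$ is cheap. This gives (a).

If $x_k<c$, then $B_k$ has weight exactly 1, by continuity. Any family of non-overlapping cheap intervals has total weight at most $\sum_j(F_j(D)/D_j)^q=n$, so the process ends. The last block has positive weight: either it is all of $C$, or otherwise the previous block could have been extended. Hence $r-1<n$.

A cheap interval that starts in $B_k$ cannot end after $x_{k+1}$, by the maximality of $x_{k+1}$. So every cheap interval $I$ splits into two parts $I'$ and $I''$, each inside one block, and
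$$v_i(I)^q\le2^{q-1}\big(v_i(I')^q+v_i(I'')^q\big).$$
Sum this over a non-overlapping family and use the superadditivity of $t\mapsto t^q$. We get $D_i^q=F_i(D)^q\le2^{q-1}\sum_kv_i(B_k)^q$, which is (b).

By (a), each block is worth at most $D_i$ to agent $i$. If $Y_i$ has $z_i$ block boundaries in its interior, then $v_i(Y_i)\le(z_i+1)D_i$. Since $\sum_iz_i\le n-1$, (c) follows. ∎

By (c), the claims are nearly efficient, but they need not be feasible. The next lemma shows that a moderate discount makes them feasible, even together with exact proportionality. Let $p$ be the least positive integer with $n\le2^{p^2}$, and put
$$\gamma=32\,p^2\,4^p .$$

**Lemma 5.4.** *Some division gives every agent $i$ at least $\max\{v_i(C)/n,\ D^{(p)}_i/\gamma\}$.*

The proof is topological and appears in Appendix A.

The exponent $p$ changes with the population. To preserve PM, we take a minimum over all exponents up to $p$.

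**Definition 5.3.** The *sustainable-claims rule* has the targets
$$u_i=\max\Big\{\frac{v_i(C)}{n},\ \ \frac1\gamma\min_{1\le q\le p}D_i^{(q)}\Big\}.$$

**Theorem 5.2.** *The sustainable-claims rule is proportional, RM (for enlargements at either end) and PM. Put*
$$\beta_n=64\,p^3\,4^p=2^{(2+o(1))\sqrt{\log_2n}} .$$
*Then every division $Y$ satisfies*
$$\frac1n\sum_{i\in N}\frac{v_i(Y_i)}{u_i}\le\beta_n. \tag{2}$$
*In particular, the rule is $\beta_n$-WPO, and its Nash welfare is at least $1/\beta_n$ times the maximum over connected divisions.*

*Proof.* The targets are feasible by Lemma 5.4 and proportional by definition. RM follows from Lemma 5.2. So does PM, because $n$, $p$ and $\gamma$ weakly decrease when agents leave. By Lemma 5.3(c),
$$\sum_i\frac{v_i(Y_i)}{u_i}\le\gamma\sum_{q=1}^p\sum_i\frac{v_i(Y_i)}{D_i^{(q)}}\le2np\gamma=n\beta_n .$$
This is (2). The last two claims follow because the minimum and the geometric mean of the ratios are at most their average. ∎

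The loss can also be moved from efficiency to monotonicity.

**Corollary 5.1.** *There is a proportional and WPO rule under which an enlargement or a departure reduces no remaining agent's utility by more than a factor $\beta_n$. Here $n$ is the number of agents before the change.*

*Proof.* Use the targets $tu$, where $t$ is the largest number for which $tu$ is feasible. The maximality of $t$ gives WPO. By (2), $1\le t\le\beta_n$, and $u$ itself is monotonic. ∎

For comparison, let $n\ge2$ agents want disjoint intervals, so that $e=1$. Append a homogeneous slice to which all agents but one assign a huge value. The egalitarian value falls to about $1/(n-1)$. Under the relative-equitable rule, the remaining agent therefore loses a factor arbitrarily close to $n-1$.

## 6. Conclusion and Future Work

Table 1 compares the new rules with the $n$-agent rules of Segal-Halevi and Sziklai (2018).

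| Rule | PROP | RM | PM | EG factor | WPO factor |
|---|---|---|---|---|---|
| exactly-proportional | Yes | Yes | Yes | $n$ | $n$ |
| absolute-equitable | No | Yes | Yes | unbounded | 1 |
| relative-equitable | Yes | No | Yes | 1 | 1 |
| **discounted-equitable** | Yes | Yes | Yes | $\le\lceil\sqrt n\rceil$ | $\le\lceil\sqrt n\rceil$ |
| **sustainable-claims** | Yes | Yes | Yes | $\le n$ | $2^{O(\sqrt{\log n})}$ |
| **any RM rule** | | Yes | | $>\sqrt n/11$ | |

*Table 1: Worst-case factors for $n\ge2$ agents. RM refers to enlargements at the right end.*

The egalitarian price of RM is now known up to a constant factor. For efficiency we have only an upper bound. We do not know whether a PROP, RM and PM rule can approximate WPO or the Nash welfare within a constant.

Two further questions remain. First, Lemma 5.1 uses the fact that the smaller cakes are prefixes, and we do not know the egalitarian price when the cake may grow at both ends. Second, we have not addressed computation. It would be useful to attain similar guarantees with a protocol that makes polynomially many queries.

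## Appendix A. Feasibility of the discounted claims

A *partition* is a list of $n-1$ cuts in weakly increasing order. It determines $n$ closed pieces, some of which may have zero length. We use the following theorem, in which preferences may depend on the whole partition.

**Theorem (Stromquist, 1980; Su, 1999).** *Suppose that in every partition each agent prefers at least one piece, and never prefers a piece of zero length. Suppose also that, for all $i$ and $m$, the set of partitions in which agent $i$ prefers the $m$-th piece is closed. Then in some partition the agents can be assigned distinct pieces that they prefer.*

We apply it to artificial preferences. Among the pieces that are good enough for her, an agent will prefer one that lies in the least crowded block.

*Proof of Lemma 5.4.* Take $D=D^{(p)}$, with the blocks $B_k$ and the numbers $a_{ik}$ of Lemma 5.3. Put $L=1+\ln n$. Since $L\le1+p^2\ln2$, we have $L\le2p^2$ and $L\le2^p$.

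**Loads and ranks.** Insert a worthless interval, called a *buffer*, between every two consecutive blocks. A division of the stretched cake yields a division of $C$ with the same utilities. Let $\psi_k$ be the continuous function that equals 1 on $B_k$, falls linearly to 0 at the midpoints of the adjacent buffers, and is 0 elsewhere.

Given a partition, define the *load* of block $k$, and the $p$-norm of the loads, by
$$\lambda_k=1+\sum_{\text{cuts }x}\psi_k(x),\qquad \Lambda=\Big(\sum_k\lambda_k^p\Big)^{1/p}.$$
Define the *rank* of a piece $I$ and the *threshold* of agent $i$ by
$$\rho(I)=\sum_k\lambda_k\min_{x\in I}\psi_k(x),\qquad w_i=\max\Big\{\frac{v_i(C)}n,\ \frac{D_i}{2\Lambda}\Big\}.$$
All these quantities are continuous in the cuts. Block $B_k$ is covered by at most $\lambda_k$ pieces. A piece that meets $B_k$ has rank at most $\lambda_k$, and a piece inside $B_k$ has rank exactly $\lambda_k$.

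Every agent $i$ has a piece worth at least $w_i$. Indeed, let $M$ be the value of her best piece. Clearly $M\ge v_i(C)/n$. Also $a_{ik}\le\lambda_kM/D_i$ for all $k$, so Lemma 5.3(b) gives $M\ge D_i/(2\Lambda)$.

**Preferences.** Say that agent $i$ *prefers* a piece $I$ if

- $v_i(I)\ge w_i$, and
- every piece $J$ satisfies $v_i(J)\le w_i$ or $\rho(I)\le\rho(J)$.

These conditions are closed, and they exclude pieces of zero length. If some pieces are worth more than $w_i$, she prefers one of least rank among them. Otherwise she prefers her best piece.

By the theorem, some partition gives every agent a piece that she prefers. Fix this partition. Agent $i$ gets at least $w_i$, so it remains to prove that $2\Lambda\le\gamma$.

**Bounding the loads.** Choose $y\in\{\lambda_1,\dots,\lambda_r\}$ to maximize $y^p\cdot|\{k:\lambda_k\ge y\}|$. Let $K=\{k:\lambda_k\ge y\}$ and $h=|K|$. The $p$-th power of the $j$-th largest load is at most $hy^p/j$. Since $r\le n$,
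$$\Lambda^p\le h\,y^pL. \tag{3}$$

We claim that $y\le2^{p+2}L$. Suppose not. Then $y>2^{p+2}\ge8p$, so
$$y-4\ge y/2\qquad\text{and}\qquad (y-4)^p\ge y^p(1-4p/y)\ge y^p/2 .$$

Let $A$ be the set of agents whose pieces have rank at least $y$. Every piece has positive value to its holder, so each buffer contains at most one cut. Hence $B_k$ contains at least $\lambda_k-3$ cuts, and at least $\lambda_k-4$ whole pieces. Therefore $|A|\ge h(y-4)$.

By Lemma 5.3(a), $\sum_{i\in A}\sum_{k\in K}a_{ik}^p\le h$. So some agent $i\in A$ has
$$\alpha:=\sum_{k\in K}a_{ik}^p\le\frac1{y-4}\le\frac2y<2^{-p}. \tag{4}$$
Put $\omega=w_i/D_i$. This agent prefers a piece of rank at least $y$, so she values every piece of rank below $y$ at most $w_i$. In particular, $a_{ik}\le\lambda_k\omega$ for $k\notin K$. By Lemma 5.3(b) and (4),
$$2^{-p}\le\sum_{k\notin K}a_{ik}^p\le\omega^p\sum_{k\notin K}\lambda_k^p<\omega^p\Lambda^p. \tag{5}$$
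Thus $w_i>D_i/(2\Lambda)$, which forces $w_i=v_i(C)/n$.

The $n-|A|$ pieces of rank below $y$ are each worth at most $v_i(C)/n$ to her. So the other $|A|$ pieces are together worth at least $|A|\,w_i$. These pieces meet no block outside $K$. Hence
$$\sum_{k\in K}a_{ik}\ge|A|\,\omega\ge h(y-4)\,\omega .$$
Using convexity, then (3), and then (5), we get
$$\alpha\ \ge\ h(y-4)^p\omega^p\ \ge\ \frac{h\,y^p\omega^p}{2}\ \ge\ \frac{\Lambda^p\omega^p}{2L}\ >\ \frac1{2^{p+1}L}\ >\ \frac2y .$$
This contradicts (4), and the claim is proved.

Finally, by (3) and $h\le n\le2^{p^2}$,
$$2\Lambda\le2y\,(nL)^{1/p}\le2^{p+3}L\cdot2^p\cdot2\le32\,p^2\,4^p=\gamma .\qquad∎$$
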